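\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{problem}{Problem formulation}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LD}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dto}{\dashrightarrow}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Ima}{Im}

\title{On real rational realizations with few indistinguishable states:\\ a L\"uroth theorem in higher dimension}
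\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An input-output equation of order greater than one may have real rational realizations, none of which is observable. We determine how close to observability one can always get without losing real behavior. Consider a real rational system whose input-output equation has order $n\ge3$, with initial states in a connected open semialgebraic set. We show that there is a real rational system on $\RR^n$ with the same responses, up to a lower-dimensional exceptional set, in which a general response comes from at most $2^n$ real states. The bound $2^n$ is optimal. For $n=2$ we obtain the bound $8$. Outside a set of responses of arbitrarily small measure, the number of states can be made exactly two. These results follow from a real L\"uroth theorem for arbitrary rational maps with image of dimension at least two. That theorem also applies to parameter identifiability, and it shows that the closure of every bounded connected open semialgebraic subset of $\RR^n$, $n\ge2$, is the image of $\RR^n$ under a rational map without real poles.
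\end{abstract}

\noindent\textbf{keywords} rational dynamical systems, real realizations, observability, L\"uroth problem, semialgebraic sets, Nash maps

\section{Introduction}

A real rational system in state space form is a system of ODEs
\begin{equation}\label{eq-system}
\Sigma=\begin{cases}\mathbf x'=\mathbf p(u,\mathbf x),\\ y=q(u,\mathbf x),\end{cases}
\end{equation}
with states $\mathbf x=(x_1,\dots,x_N)$, input $u$, output $y$, and right-hand sides in $\RR(u,\mathbf x)$. Eliminating the states gives its \emph{input-output equation} (IO-equation), of some order $n\le N$ in $y$. An experiment reveals only the \emph{response} of the initial state, that is, the way the output depends on the input. States with the same response are \emph{indistinguishable}. A basic task of realization theory is to remove this ambiguity while keeping the responses.

If the state space may be changed to a manifold or a variety, one passes to a quotient \cite{Sus,NvS}. If the new system must again have the form \eqref{eq-system}, on an affine space, then the task is a L\"uroth problem \cite{For}. Pavlov and Pogudin \cite{PP} showed that $n$ states always suffice, so that the ambiguity becomes finite. Their result controls neither its size nor the set of real responses that survive. Falkensteiner, Pavlov and Sendra \cite{FPS} removed the ambiguity completely for $n=1$, and decided when a real realization exists in that case. They also gave a second order equation that has real realizations but no observable real one. In order three, observability fails even over $\CC$, because unirational threefolds need not be rational \cite{AM}. There are recent results on the degrees of parametrizations of real surfaces \cite{HTT,CLOP}. For $n\ge3$ we know of no bound on that degree in terms of $n$.

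The degree counts complex states, whereas only real ones occur in a real model. This paper shows that the number of real states admits a universal bound, and finds the best one.

Our main result, Theorem~\ref{thm-main}, is the following. Let $n\ge3$, and let the initial states of $\Sigma$ range over a connected open semialgebraic set, such as $\RR^N$ or the positive orthant. Then there is a real rational system on $\RR^n$ that has the same general responses and produces each of them from at most $2^n$ real states. For $n=2$ the same holds with the bound $8$. In both cases, all responses outside a set of arbitrarily small measure can be made to come from exactly two states. By Theorem~\ref{thm-lower}, neither $2^n$ nor ``two'' can be lowered. The underlying geometric statement, Theorem~\ref{thm-luroth}, applies to any real rational map whose image has dimension $n\ge2$. All of these statements allow a lower-dimensional exceptional set. The new system may have poles, and nothing is claimed about its complex states.

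Theorem~\ref{thm-luroth} has two further consequences. A model with $n\ge2$ independent identifiable functions of its parameters can be reparametrized by a real rational substitution, keeping its general IO-equations, so that at most $\max(2^n,8)$ real parameter values fit a general one (Corollary~\ref{cor-param}). Locally identifiable specializations, without such a bound, were studied in \cite{OPPS}. Moreover, for $n\ge 2$ the closure of any bounded connected open semialgebraic set in $\RR^n$ is the image of a closed ball under a rational map without poles on the ball (Corollary~\ref{cor-image}). The closest results known to us are those of Fernando and Ueno \cite{FU}, who obtain polynomial maps for sets assembled from special pieces such as convex polyhedra, and of Carbone and Fernando \cite{CF}, who treat general sets using Nash maps.

The proof cuts the set of responses into cubes, folds a thin collar back into each cube, and joins the cubes into a ball. Folding along corners is an idea from the work on Nash images \cite{CF}. The resulting map is not rational, and an ordinary approximation would move the folds and change the image. The main new tool, Theorem~\ref{thm-alg}, makes the map rational without moving the images of its folds. It is related in spirit to the algebraization of analytic germs \cite{BK}, and its last step is the usual homotopy argument for Tougeron's implicit function theorem \cite{Tou}. The lower bound uses the known congruences for algebraically constructible functions \cite{MP}.

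Section~\ref{sec-prelim} translates the problem into geometry. Section~\ref{sec-alg} proves the algebraization theorem and Section~\ref{sec-luroth} the real L\"uroth theorem. Section~\ref{sec-real} returns to realizations.

\section{Preliminaries}\label{sec-prelim}

\subsection{Basics on Real Algebraic Geometry}

Our reference is \cite{BCR}. Varieties and rational maps are defined over $\RR$. A \emph{Nash map} is an analytic semialgebraic map, and \emph{smooth} means $C^\infty$. We write $B_r\subset\RR^n$ for the closed ball of radius $r$ about the origin, and $B=B_1$. A property holds for \emph{general} points of an irreducible variety if it holds outside a proper algebraic subset.

Let $\varphi\colon\RR^N\dto X$ be a dominant rational map to an irreducible variety of dimension $n$, and let $S\subseteq\RR^N$ be open and semialgebraic. We write $\varphi(S)$ for the image of the points of $S$ where $\varphi$ is defined. Removing a hypersurface from $S$ changes $\varphi(S)$ only by a set of dimension less than $n$. Indeed, a general fiber is smooth and meets the hypersurface in a nowhere dense subset.

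For a dominant rational map $g\colon\RR^n\dto X$ and $w\in X(\RR)$, let $\nu_g(w)$ be the number of real preimages of $w$. Outside a proper algebraic subset, $\nu_g$ is finite and locally constant, and all preimages lie in any prescribed nonempty Zariski open set.

\subsection{Responses and Reparametrizations}

Write $u^{(\infty)}=(u,u',u'',\dots)$. The Lie derivative of \eqref{eq-system} is the derivation
\[
\LD=\sum_i p_i\,\partial_{x_i}+\sum_j u^{(j+1)}\partial_{u^{(j)}}
\]
of $\RR(\mathbf x,u^{(\infty)})$. Put $\mathcal E=\RR(u^{(\infty)},q,\LD q,\LD^2q,\dots)$. The order $n$ of the IO-equation is the transcendence degree of $\mathcal E$ over $\RR(u^{(\infty)})$. Differentiating the IO-equation expresses every $\LD^kq$ as a polynomial in $u^{(\infty)},q,\dots,\LD^nq$ divided by a power of the separant.

\begin{definition}
Let $\mathbf a\in\RR^N$ be a state at which no denominator in \eqref{eq-system} vanishes identically in $u$. The \emph{response} of $\mathbf a$ is the sequence $(\LD^kq|_{\mathbf x=\mathbf a})_{k\ge0}$ in $\RR(u^{(\infty)})$.
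\end{definition}

The response gives the Taylor series of the output for every analytic input whose initial value avoids the poles.

Write $q,\dots,\LD^nq$ as reduced fractions in $u^{(\infty)}$ over $\RR(\mathbf x)$, with denominators monic for a fixed monomial order. Let $\varphi$ be the tuple of all their coefficients, and let $X$ be the Zariski closure of its image. Put $\cO=\RR(\varphi)=\RR(X)$. The next lemma is essentially known; compare \cite[Section 3.2]{PP} and \cite[Theorem 4.1]{DPR}.

\begin{lemma}\label{lem-obs}
We have $\dim X=n$, $q\in\cO(u)$ and $\LD(\cO)\subseteq\cO(u)$. On a nonempty Zariski open set of states, two states have the same response if and only if they have the same image under $\varphi$.
\end{lemma}

\begin{proof}
Put $\partial_j=\partial_{u^{(j)}}$. Since $q,\dots,\LD^nq$ generate $\mathcal E$ over $\RR(u^{(\infty)})$, the field $\mathcal E$ is stable under $\partial_j$ for $j>n$. As $[\partial_{j+1},\LD]=\partial_j$, it is stable under all $\partial_j$. The constants of these derivations form the field $\RR(\mathbf x)$. Hence $\mathcal E$ and $\RR(\mathbf x)$ are linearly disjoint over their intersection.

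Let $f=f_1/f_2\in\mathcal E$ be a reduced fraction with $f_2$ monic. Up to scaling, $ff_2-f_1=0$ is the only $\RR(\mathbf x)$-linear relation among the monomials of $f_1$ and the products of $f$ with the monomials of $f_2$. So its coefficients lie in $\mathcal E$. This gives $\mathcal E=\cO(u^{(\infty)})$ and $\mathcal E\cap\RR(\mathbf x,u)=\cO(u)$, which proves the first sentence.

For the second, take the states at which the response and $\varphi$ are defined, the fractions stay reduced, and the separant does not vanish identically. There the value of $\varphi$ and the first $n+1$ terms of the response determine each other, and these terms determine the rest.
\end{proof}

Let $\psi\colon\RR^n\dto\RR^N$ be such that $g=\varphi\circ\psi$ is defined and dominant onto $X$. Choose a transcendence basis $\Phi=(\Phi_1,\dots,\Phi_n)$ of $\cO$. Regarding $\Phi$, $\LD\Phi$ and $q$ as functions on $X$, define
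\begin{equation}\label{eq-reparam}
\Sigma_\psi=\begin{cases}\mathbf z'=\mathcal J(\Phi\circ g)^{-1}\cdot(\LD\Phi)(u,g(\mathbf z)),\\ y=q(u,g(\mathbf z)),\end{cases}
\end{equation}
where $\mathcal J$ is the Jacobian matrix. This extends the reparametrizations of \cite[Section 2]{FPS}. The embedding $g^*\colon\cO(u^{(\infty)})\to\RR(\mathbf z,u^{(\infty)})$ commutes with the Lie derivatives, because it does so on a transcendence basis. Thus $\Sigma_\psi$ has the same IO-equation as $\Sigma$, and its tuple of coefficients is $g$. By the proof of Lemma~\ref{lem-obs}, states $\mathbf x$ and $\mathbf z$ in suitable Zariski open sets have the same response exactly when $\varphi(\mathbf x)=g(\mathbf z)$.

\begin{problem}
Given $\varphi$ and a set $S$ of allowed states, find a real rational map $\psi$ such that $\varphi\circ\psi$ has the same general real image as $\varphi|_S$, and $\nu_{\varphi\circ\psi}$ is as small as possible.
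\end{problem}

\section{From Nash maps to rational maps}\label{sec-alg}

In this section $\varphi\colon\RR^N\dto X$ is any dominant rational map, $\dim X=n\ge2$, and $S\subseteq\RR^N$ is open and semialgebraic. Let $\Phi\colon\RR^N\dto\RR^n$ be the pullback of a transcendence basis of $\RR(X)$. Choose a nonzero polynomial $\eta$, with real zero set $H$, such that:
\begin{itemize}
\item $\eta\Phi$ is polynomial, and $H$ contains the boundary of $S$;
\item on $\RR^N\setminus H$, the maps $\varphi$ and $\Phi$ are regular submersions with locally the same fibers.
\end{itemize}
We may make $H$ contain any given hypersurface. The matrix $M=\eta^2D\Phi$ is polynomial. For a smooth map $F$ from an $n$-manifold to $\RR^N$, put, in local coordinates,
\[
\theta_F=\eta(F)\,\det\big(M(F)\,DF\big).
\]
A change of coordinates multiplies $\theta_F$ by a nowhere vanishing function, so its zero set $Z_F$ is well defined. A point lies outside $Z_F$ exactly when its image is not in $H$ and $\varphi\circ F$ is a local diffeomorphism there.

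\begin{definition}
Let $K$ be a compact domain in a smooth $n$-manifold, diffeomorphic to $B$. A smooth map $F$ from a neighborhood of $K$ to $\RR^N$ is \emph{admissible} if:
\begin{enumerate}
\item $Z_F\cap K$ is covered by finitely many disjoint open sets, each with smooth coordinates in which $F$ is Nash and $Z_F$ has empty interior;
\item $\partial K\not\subseteq Z_F$;
\item $F$ maps the complement of $Z_F$ into $S$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm-alg}
Let $F$ be admissible and let $\cV\subseteq Z_F\cap K$ be finite. There are a diffeomorphism $\lambda\colon B\to K$, an embedding $h$ of $K$ that fixes $\cV$ and is arbitrarily $C^2$-close to the inclusion, and a rational map $\psi$ without poles on $B$, such that
\[
\psi(z)\in S\setminus H\quad\text{and}\quad\varphi(\psi(z))=\varphi\big(F(h\lambda(z))\big)
\]
for all $z\in B$ with $h\lambda(z)\notin Z_F$.
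\end{theorem}

\begin{proof}
We change coordinates slightly so that $F$ becomes rational modulo $\theta_F^2$. We then show that a small error divisible by $\theta_F^2$ is harmless. Write $z=(z',z_n)$.

\smallskip\noindent\emph{Step 1: position of $Z_F$.}
Choose $\lambda$, extended to a neighborhood of $B$. By condition (2), after composing with a M\"obius automorphism of the ball we have $\lambda^{-1}(Z_F)\cap B\subset\{z_n<0\}$. The same then holds on $B_{r_1}$ for some $r_1>1$.

On a compact neighborhood of each part of $\lambda^{-1}(Z_F)\cap B_{r_1}$, express $\lambda$ in the coordinates of condition (1). Approximate it there by a polynomial map with the same values on $\lambda^{-1}(\cV)$, and glue with a cutoff function. This small change is absorbed into $h$. We may therefore assume that $K=B$, that $F$ is smooth near $B_{r_1}$, and that $F$ is Nash on an open semialgebraic neighborhood $U$ of
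\[
Z=Z_F\cap B_{r_1}\subset\{z_n<0\}.
\]
Put $\theta=\theta_F$ and fix $r$ with $1<r<r_1$.

\smallskip\noindent\emph{Step 2: an algebraic model near $Z$.}
For each connected component of $U$, take the normalization of $\mathbb A^n$ in the field generated over $\RR(z)$ by the components of $F$. Let $\cY\subset\mathbb A^l$ be the disjoint union of these affine varieties. The map $z\colon\cY\to\mathbb A^n$ is finite. Regular functions on $\cY$ are integral over $\RR[z]$, hence analytic on $U$, so they define a section $\iota\colon U\to\cY(\RR)$.

At a point of $\iota(U)$, the completed local ring is a domain of dimension $n$, by normality. It surjects onto the power series ring in $z$, so the two rings are equal. Thus $z$ is \'etale along $\iota(U)$, and $F$ and $\theta$ are regular there. This is the Artin--Mazur description of Nash maps \cite[Section 8.4]{BCR}.

Let $Y$ be the divisor of zeros of $\theta$ on $\cY$. After a small rotation of the coordinates, $z'\colon Y\to\mathbb A^{n-1}$ is finite and $Z$ still lies in $\{z_n<0\}$. Shrink $U$ so that $U\subset\{z_n<0\}$, and choose a compact neighborhood $P\subset U$ of $Z$.

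\smallskip\noindent\emph{Step 3: removing the other branches.}
Besides $\iota(Z)$, other real or complex points of $Y$ may lie over the ball. We push them out of it.

\smallskip
\emph{Claim. There is $\omega\in\RR[\cY]$ such that $\omega\circ\iota$ is arbitrarily $C^2$-close to $z_n$ on $P$, equals $z_n$ on $\cV$, and}
\begin{equation}\label{eq-claim}
v\in Y(\CC),\quad (z'(v),\omega(v))\in B_r\quad\Longrightarrow\quad v\in\iota(Z).
\end{equation}

Let $D\subset\RR^{n-1}$ be a closed ball containing the projections of $B_{r_1}$ and $P$. The set $\cK=\{v\in Y(\CC):z'(v)\in D\}$ is compact, is stable under conjugation, and has finite fibers over $D$. Choose a compact conjugation-invariant neighborhood $\cN$ of $\iota(P)$ in $\cY(\CC)$ on which $z$ is injective with Lipschitz inverse, and whose real points lie in $\iota(U)$.

For $a\in D$, let $P_a$ and $\cK_a$ be the parts of $\iota(P)$ and $\cK$ over $a$. There is a real polynomial $G$ on $\CC^l$ that vanishes on the finite set $\cK_a\setminus P_a$ and has no zero on the compact real set $P_a$. Indeed, take a product of squared distances for the real points, and of minimal polynomials of non-real coordinates for the others. Approximating $1/G$ on $P_a$ by a polynomial $G_1$ gives a real polynomial $f_a=1-GG_1$ with $|f_a|<1/4$ on $P_a$ and $f_a=1$ on $\cK_a\setminus P_a$.

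By compactness, over some neighborhood of $a$ we have $|f_a|<1/4$ on $\iota(P)$, and each $v\in\cK$ satisfies
\[
|f_a(v)-1|<1/4,\qquad\text{or}\qquad |f_a(v)|<1/4\ \text{ and }\ v\in\cN.
\]
Fix a finite smooth partition of unity $(\rho_a)$ on $D$ subordinate to these neighborhoods. By Runge's theorem there are real polynomials $R_k$ converging uniformly to $0$ on the disc $|\zeta|\le1/3$ and to $1$ on the disc $|\zeta-1|\le1/3$. All their derivatives tend to $0$ on the concentric discs of radius $1/4$. Put
\[
\chi=\sum_a\tilde\rho_a(z')\,R_k(f_a),
\]
where $k$ is chosen large and then the polynomials $\tilde\rho_a$ are chosen $C^2$-close to the $\rho_a$. For any $\varepsilon>0$ we obtain:
\begin{enumerate}
\item[(i)] $\chi\circ\iota$ has $C^2$-norm less than $\varepsilon$ on $P$;
\item[(ii)] $\chi$ is within $\varepsilon$ of $[0,1]$ on $\cK$, and within $\varepsilon$ of $1$ on $\cK\setminus\cN$;
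\item[(iii)] $|\Ima\chi(v)|\le\varepsilon\,|v-\bar v|$ for $v\in\cK$.
\end{enumerate}
For (iii), note that $\tilde\rho_a(z'(v))$ is real. Moreover, where $\rho_a\neq0$, the numbers $f_a(v)$ and $f_a(\bar v)$ lie in the same disc, on which $R_k'$ is small. By (i) we can subtract a small combination of fixed real polynomials so that $\chi$ also vanishes on $\iota(\cV)$.

Set $\omega=z_n-c\chi$ with $c=r_1+1+\max_\cK|z_n|$, and take $\varepsilon$ small. Suppose that $v\in Y(\CC)$ and $(z'(v),\omega(v))\in B_r$. Then $v\in\cK$, and (ii) forces $v\in\cN$. On $\cK\cap\cN$ we have $|v-\bar v|\le L|\Ima z_n(v)|$ for a fixed $L$. Since $\omega(v)$ is real, (iii) gives
\[
|\Ima z_n(v)|\le c\varepsilon L\,|\Ima z_n(v)|.
\]
So $v$ is real. Thus $v=\iota(z)$ with $z\in U$, $\theta(z)=0$ and $z_n<0$. By (ii), $\omega(v)\le z_n+c\varepsilon$. As $z_n<0$, it follows that $|z|\le r+c\varepsilon<r_1$. Hence $z\in Z$, and the claim is proved.

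\smallskip\noindent\emph{Step 4: rationality modulo $\theta^2$.}
Let $\pi=(z',\omega)\colon\cY\to\mathbb A^n$. A cutoff function supported in $P$ gives a diffeomorphism $\kappa$, close to the identity and fixing $\cV$, which equals $\pi\circ\iota$ near $Z$. Put $F^*=F\circ\kappa^{-1}$ and $\theta^*=\theta_{F^*}$. The zeros of $\theta^*$ in $B_r$ are the points of $\kappa(Z)\cap B_r$.

Let $A$ be the ring of rational functions whose denominators have no zero on $B_r$. Its maximal ideals correspond to the points of $B_r$. For $e=1,2$, let $A_e$ be the coordinate ring of the subscheme $eY\subset\cY$, tensored with $A$ by means of $\pi$. It is finite over $A$, because $z'$ is finite on $Y$.

By \eqref{eq-claim}, over each point of $B_r$ there is at most one point of $Y$. That point is real, and $\pi$ is \'etale there. Nakayama's lemma shows that $A\to A_e$ is surjective. Let $J_e$ be its kernel. At a point of $\kappa(Z)\cap B_r$, the map $\pi$ identifies the completed local rings. So $J_e$ generates the ideal $(\theta^*)^e$ in the completion, and hence in the ring of analytic germs. At all other points of $B_r$, it generates the unit ideal.

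The map $F$ is regular at every closed point of $\operatorname{Spec}A_2$, so it defines an element of $(A_2)^N$. Lift it to $\psi_0\in A^N$. Let $s\in A$ be the sum of the squares of a set of generators of $J_1$. Near $B_r$ we then have
\[
F^*-\psi_0=(\theta^*)^2E_0,\qquad s=(\theta^*)^2\,b,
\]
with $E_0$ smooth and $b$ smooth and positive. Approximate $E_0/b$ by a polynomial map $\psi_1$ and put $\psi=\psi_0+s\psi_1$. Then $\psi$ has no poles on $B_r$, and
\[
\psi=F^*+(\theta^*)^2E,
\]
where $E$ is as small as we wish in $C^3(B_r)$, with $F^*$ fixed.

\smallskip\noindent\emph{Step 5: absorbing the error.}
For $0\le t\le1$ put $F_t=F^*+t(\theta^*)^2E$. Both $F_t-F^*$ and $DF_t-DF^*$ are $\theta^*$ times $C^2$-small functions. Since $\theta_{F_t}$ is a polynomial in $F_t$ and $DF_t$, we get $\theta_{F_t}=\theta^*(1+e_t)$ with $e_t$ small in $C^2$. By Cramer's rule, the vector field
\[
\xi_t=-\big(M(F_t)DF_t\big)^{-1}M(F_t)\,(\theta^*)^2E
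\]
extends across $\{\theta^*=0\}$ as $\theta^*$ times a smooth $C^2$-small field. Its flow $h_t$ is defined on a fixed ball slightly larger than $B$. It is $C^2$-close to the identity and fixes the zeros of $\theta^*$.

If $\theta^*(z)\ne0$, the path $t\mapsto F_t(h_t(z))$ avoids $H$. It starts in $S$, so it stays in $S$. By the choice of $\xi_t$, the map $\Phi$ is constant along it, and hence so is $\varphi$. Thus $\varphi\circ\psi\circ h_1=\varphi\circ F^*$ at such points. The theorem follows with $h=\kappa^{-1}\circ h_1^{-1}$.
\end{proof}

\section{A real L\"uroth theorem}\label{sec-luroth}

\begin{theorem}\label{thm-luroth}
Let $\varphi\colon\RR^N\dto X$ be a dominant rational map with $n=\dim X\ge2$. Let $S\subseteq\RR^N$ be a nonempty connected open semialgebraic set. Then there is a rational map $\psi\colon\RR^n\dto\RR^N$, sending a dense open set into $S$, such that $g=\varphi\circ\psi$ is defined and dominant, and for general $w\in X(\RR)$,
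\[
\nu_g(w)=0\ \text{ if } w\notin\varphi(S),\qquad 2\le\nu_g(w)\le\max(2^n,8)\ \text{ if } w\in\varphi(S).
\]
The image of $\psi$ can be chosen not to lie in a given hypersurface. Given $\varepsilon>0$ and a finite measure on $X(\RR)$ that is absolutely continuous with respect to $n$-dimensional volume, one can also achieve $\nu_g=2$ on $\varphi(S)$ outside a set of measure less than $\varepsilon$.
\end{theorem}

\subsection{Decomposition into cubes}

Put $Q=[-1,1]^n$ and let $Q^\circ$ be its interior. We need a form of rectilinearization in which the pieces are disjoint.

\begin{lemma}\label{lem-cubes}
Let $A\subset\RR^m$ be a bounded semialgebraic set of dimension $n$. There are finitely many maps $c_i$, Nash on a neighborhood of $Q$ and injective on $Q^\circ$, such that the sets $c_i(Q^\circ)$ are disjoint, lie in $A$, and cover $A$ up to a set of dimension less than $n$.
\end{lemma}

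\begin{proof}
Apply resolution of singularities \cite{Hir} to the $n$-dimensional components of the projective Zariski closure of $A$. We obtain a compact nonsingular real algebraic set $W$, a normal crossings divisor with smooth components $D_1,\dots,D_s$, and a regular map $\tau$ from $W$ to projective space. A union $W_0$ of connected components of $W\setminus\bigcup D_j$ is mapped injectively into $A$, with complement of dimension less than $n$. Since $A$ is bounded, $\tau$ is a Nash map to $\RR^m$ near the closure of $W_0$.

Let $\widetilde W\to W$ be the fiber product of the double covers given by the unit vectors in the line bundles of the $D_j$, for Nash metrics. On the compact Nash manifold $\widetilde W$, the defining sections become Nash functions $t_1,\dots,t_s$. The set where all $t_j>0$ maps bijectively onto $W\setminus\bigcup D_j$. Embed $\widetilde W$ in a Euclidean space so that the $t_j$ are the last $s$ coordinates.

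For $v\in\widetilde W$ let $G_v=\operatorname{diag}(1,\dots,1,t_1(v)^2,\dots,t_s(v)^2)$. The differentials of those $t_j$ that vanish at $v$ are independent on $\widetilde W$. Therefore $\langle\xi,G_v\xi\rangle>0$ for every nonzero normal vector $\xi$ at $v$. So $(v,\xi)\mapsto v+G_v\xi$ is a tubular neighborhood, and it defines a Nash retraction $\varrho$ onto $\widetilde W$. Since
\[
t_j(v+G_v\xi)=t_j(v)\,\big(1+t_j(v)\xi_j\big),
\]
where $\xi_j$ is the $t_j$-component of $\xi$, the retraction preserves the sign of each $t_j$ near $\widetilde W$.

Take a smooth triangulation of $\widetilde W$ and a piecewise linear secant map that is $C^1$-close to it. Composing the secant map with $\varrho$ gives again a triangulation, because close approximations of an embedding of a finite complex are embeddings \cite[Sections 8--10]{Mun}. This triangulation is Nash near each closed simplex, and the signs of the $t_j$ are those of piecewise linear functions. Subdivide so that these signs are constant on the open simplices.

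Keep the $n$-simplices whose interiors have all $t_j>0$ and lie over $W_0$. In barycentric coordinates $(\beta_i)$, cut each into the $n+1$ regions where one $\beta_i$ is largest. The ratios $\beta_j/\beta_i$ identify such a region with a cube. Composing with $\tau$ gives the maps $c_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-luroth}}

\noindent\emph{Step 1: preparation.}
We may assume that $S$ is bounded. Otherwise, replace it by
\[
\{(x_0,\mathbf x): x_0>0,\ x_0^2+|\mathbf x|^2<1,\ \mathbf x/x_0\in S\}
\]
and replace $\varphi$ by $\varphi(\mathbf x/x_0)$.

The statement depends only on the birational class of $X$. We take $X$ smooth and projective, and such that no hypersurface of $\mathbb A^N$ is mapped to a subset of codimension at least two. This is possible because on any smooth model there are only finitely many such hypersurfaces. Their valuations restrict to divisorial valuations of $\RR(X)$, which become divisors after blowing up. Choose $\Phi$ and $H$ as in Section~\ref{sec-alg}.

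Outside an algebraic subset of codimension at least two, $\varphi$ is regular and has the form
\begin{equation}\label{eq-normal}
(x_1,\dots,x_N)\longmapsto(\pm x_1^e,x_2,\dots,x_n),\qquad e\ge1,
\end{equation}
in local analytic coordinates. Indeed, a hypersurface of critical points maps onto a divisor, and \eqref{eq-normal} holds at its general points. Where \eqref{eq-normal} holds, the local fibers of $\varphi$ form a foliation of codimension $n$.

\smallskip\noindent\emph{Step 2: folded cubes.}
Choose a semialgebraic section of $S\setminus H\to\varphi(S\setminus H)$. Embed the compact set $X(\RR)$ in a Euclidean space and apply Lemma~\ref{lem-cubes} to the graph of the section. We get Nash maps $f_i\colon Q\to\RR^N$ and $g_i\colon Q\to X(\RR)$, for $1\le i\le k$. On $Q^\circ$, the map $f_i$ takes values in $S\setminus H$, and $g_i=\varphi\circ f_i$ is injective. The sets $g_i(Q^\circ)$ are disjoint and cover $\varphi(S)$ up to a lower-dimensional set.

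Let $\Lambda_1$ be the union of the images under the $g_i$ of all facets of $Q$, and $\Lambda_2$ the same for the faces of codimension two. These sets are compact and $\dim\Lambda_j\le n-j$. Let $S^\circ$ consist of the points of $S$ where \eqref{eq-normal} holds and whose image is not in $\Lambda_2$. It is open and connected, since its complement in $S$ has codimension at least two.

On the $i$th of $k$ copies of $(-2,2)^n$, define
\[
F=f_i\circ\sigma,\qquad\sigma(z)=\big(\sin(\pi z_j/2)\big)_{j=1}^n .
\]
This map is Nash in the coordinates $\tan(\pi z_j/4)$. The set $Z_F$ has empty interior and contains the hyperplanes $z_j=\pm1$. Off $Z_F$, the map $F$ takes values in $S$. The preimages of $\sigma(\zeta)$, for $\zeta\in Q^\circ$, are obtained from $\zeta$ by reflections in facets of $Q$.

In each copy, choose two segments of length less than $1$ that leave $Q$ perpendicularly at interior points of two opposite facets. Call them \emph{fingers}. Choose their outer ends outside $Z_F$ and with images in $S^\circ$. All these ends have distinct images in $X$.

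\smallskip\noindent\emph{Step 3: connecting strips.}
For each $i<k$, join the image of the second finger of copy $i$ to that of the first finger of copy $i+1$ by a smooth arc $\gamma_i$ in $S^\circ$, matching tangent directions. By multijet transversality we may assume that:
\begin{itemize}
\item each $\varphi\circ\gamma_i$ is an immersion, and $\gamma_i$ meets $H$ transversally at finitely many smooth points;
\item the arcs $\varphi\circ\gamma_i$ together pass through each point of $X$ at most twice, and only once through the image of a point where some $\gamma_i$ meets $H$.
\end{itemize}
Here we use that fibers of $\varphi$ in $S^\circ$ have codimension $n\ge2$. Triple coincidences impose $2n>3$ conditions, and double coincidences with one point on $H$ impose $n+1>2$ conditions. The listed properties are stable under $C^1$-small changes.

Thicken $\gamma_i$ to a smooth map from a neighborhood of $[0,1]\times\{0\}\subset\RR\times\RR^{n-1}$ to $S^\circ$, transverse to the foliation. We call it a \emph{strip}. We can prescribe its $1$-jets at both ends to be those of $F$, in affine charts that prolong the fingers. This is possible because the complements to a leaf form a contractible set, and the orientation at the second end can be adjusted by reflecting one chart coordinate. By $C^1$-small changes with cutoff functions, make the strip equal to $F$ near its ends, and affine near the points where its core meets $H$.

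Glue thin neighborhoods of the cubes, fingers and cores along these charts. This gives an $n$-manifold with a smooth map, still called $F$. On a strip, $Z_F=F^{-1}(H)$. Moreover, $\varphi\circ F$ is locally injective there off $Z_F$, and locally at most two-to-one by \eqref{eq-normal}. By compactness and the second property of the arcs, sufficiently thin strips together contain at most two preimages of any point of $X(\RR)$.

Let $\Gamma\subset X(\RR)$ be the image of the cores. It is compact and disjoint from $\Lambda_2$. Fix disjoint neighborhoods $O_1$ of $\Gamma$ and $O_2$ of $\Lambda_2$, and make the strips so thin that they map into $O_1$.

\smallskip\noindent\emph{Step 4: the ball.}
Take $\delta>0$ small. For large $p$, the convex body
\[
C=\Big\{z:\ \sum_j\cosh(pz_j)\le n\cosh p\Big\}
\]
lies in $(-1-\delta,1+\delta)^n$. It contains $Q$, it has all vertices of $Q$ on its boundary, and its boundary has positive curvature.

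Let $K$ be the union of the $k$ copies of $C$ with thin tubes along the fingers and cores, with corners rounded. It is a chain of balls joined by $1$-handles, so it is diffeomorphic to $B$. The map $F$ is admissible on $K$. Apply Theorem~\ref{thm-alg}, with $\cV$ the set of vertices of all the cubes, and call the resulting rational map $\psi_B$.

For $h$ sufficiently $C^2$-close to the inclusion, each $h(C)$ is strictly convex and lies in $(-1-\delta,1+\delta)^n$. The vertices of $Q$ are still on its boundary. Hence they are extreme points of $h(C)$, and $Q\subset h(C)$.

\smallskip\noindent\emph{Step 5: counting.}
Let $m(w)$ be the number of preimages of $w$ in $h(K)$ under $\varphi\circ F$. We disregard a set of $w$ of measure zero, which includes the images of $Z_F$. By Theorem~\ref{thm-alg}, $m(w)$ is then also the number of preimages of $w$ in $B$ under $\varphi\circ\psi_B$.

If $w\notin\varphi(S)$, then $m(w)=0$. Otherwise $w=g_i(\sigma(\zeta))$ for a unique $i$ and a unique $\zeta\in Q^\circ$, and $m(w)\ge1$. Apart from the strips, only copy $i$ contributes. Suppose that $\zeta$ is within distance $\delta$ of exactly $j$ facets.

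If $\zeta$ is close to the mirror image of a finger, it is far from the other facets, and copy $i$ contributes at most $2$. Otherwise all its contributions lie in $h(C)$, and there are at most $2^j$ of them. When $j=n$, the $2^n$ reflections of $\zeta$ form pairs whose midpoint is a vertex of $Q$. That vertex is an extreme point of $h(C)$, so at most one member of each pair lies in $h(C)$. Thus copy $i$ always contributes at most $2^{n-1}$.

For small $\delta$, the condition $j\ge2$ implies $w\in O_2$. So if $w\in O_1$, copy $i$ contributes at most $2$, and the strips contribute at most $2$. If $w\notin O_1$, the strips contribute nothing. We conclude that
\[
1\le m(w)\le\max(2^{n-1},4)\qquad\text{for almost all } w\in\varphi(S).
\]
Furthermore, $m(w)=1$ outside a neighborhood of the union of $\Lambda_1$, $\Gamma$ and the images of the fingers. This union is a compact set of measure zero that does not depend on $\delta$. The neighborhood shrinks to it as $\delta$ and the tubes shrink.

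Finally put
\[
\psi(\mathbf z)=\psi_B\Big(\frac{2\mathbf z}{1+|\mathbf z|^2}\Big).
\]
The inner map sends $\RR^n$ onto $B$ and is two-to-one over general points of its interior. So $\nu_g=2m$ almost everywhere. Since $\nu_g$ and $\varphi(S)$ are semialgebraic, the stated bounds hold outside a proper algebraic subset. A dense open set is mapped into $S\setminus H$, and $H$ may contain any given hypersurface. \qed

\begin{corollary}\label{cor-image}
Let $n\ge2$, and let $S\subset\RR^n$ be a nonempty bounded connected open semialgebraic set. Its closure is the image of $B$, and also of $\RR^n$, under a rational map without poles on that set. In the second case the map can be chosen with at most $\max(2^n,8)$ real preimages of a general point.
\end{corollary}

\begin{proof}
Take for $\varphi$ the identity. As $S$ is bounded, the proof above gives a map $\psi_B$ without poles on $B$. It sends a dense subset of $B$ into $S$, and its compact image contains almost all of $S$. Hence $\psi(\RR^n)=\psi_B(B)=\overline S$.
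\end{proof}

\section{Real realizations}\label{sec-real}

\begin{theorem}\label{thm-main}
Let $\Sigma$ be a real rational system with $N$ states whose IO-equation has order $n\ge2$. Let $S\subseteq\RR^N$ be a nonempty connected open semialgebraic set. There are a real rational system $\widetilde\Sigma$ with $n$ states and the same IO-equation, and nonempty Zariski open sets $U\subseteq\RR^N$ and $\widetilde U\subseteq\RR^n$, such that:
\begin{enumerate}
\item the states of $\Sigma$ in $S\cap U$ and the states of $\widetilde\Sigma$ in $\widetilde U$ have the same set of responses;
\item each of these responses comes from at most $\max(2^n,8)$ states in $\widetilde U$.
\end{enumerate}
Given $\varepsilon>0$ and a probability density on $S$, one can choose $\widetilde\Sigma$ so that, with probability greater than $1-\varepsilon$, the response of a state in $S$ comes from exactly two states in $\widetilde U$.
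\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm-luroth} to the map $\varphi$ of Lemma~\ref{lem-obs}, and let $\widetilde\Sigma=\Sigma_\psi$ be given by \eqref{eq-reparam}. Start with Zariski open sets $U$ and $\widetilde U$ on which the responses correspond to the values of $\varphi$ and $g$. Outside a proper algebraic subset of $X$, the conclusions of Theorem~\ref{thm-luroth} hold, all preimages under $g$ lie in $\widetilde U$, and $\varphi(S\cap U)$ agrees with $\varphi(S)$. Remove the preimages of this subset from $U$ and $\widetilde U$. This proves (1) and (2). The image of the given probability measure is absolutely continuous, because $\varphi$ is a submersion almost everywhere. This gives the last statement.
\end{proof}

\subsection{Optimality}

\begin{theorem}\label{thm-lower}
Let $n\ge1$, $S=\RR^n$, and let $\Sigma$ be the system
\[
x_i'=\frac{x_{i+1}^2}{2x_i}\quad(1\le i<n),\qquad x_n'=\frac{u}{2x_n},\qquad y=x_1^2 .
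\]
Let $\widetilde\Sigma$ be any real rational system with $n$ states that satisfies condition \textup{(1)} of Theorem~\ref{thm-main}. Then a general response comes from an even number of states of $\widetilde\Sigma$. On a nonempty open set of responses this number is at least $2^n$.
\end{theorem}

\begin{proof}
For $\Sigma$ we have $y^{(i-1)}=x_i^2$ and $y^{(n)}=u$. So the responses correspond to the points $w=(y,\dots,y^{(n-1)})$ of the positive orthant. By (1), the same derivatives for $\widetilde\Sigma$ do not depend on the input. They define a dominant rational map $g\colon\RR^n\dto\RR^n$, and for general $w$ we have $\nu_g(w)>0$ exactly when $w$ lies in the positive orthant.

By Hermite's theorem, $\nu_g(w)$ is, for general $w$, the signature of the specialized trace form of the extension $\RR(\mathbf z)/\RR(g)$. Diagonalizing that form gives nonzero polynomials $a_0,\dots,a_d$ such that
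\[
\nu_g(w)=\sum_{i=1}^d\sign a_i(w)\qquad\text{whenever } a_0(w)\cdots a_d(w)\ne0 .
\]
We include the exceptional set of the previous paragraph in the zeros of $a_0$. The sum is congruent to $d$ modulo $2$ and is zero outside the orthant. So it is always even.

Choose positive integer weights $e_j$ for which each $a_i$ has a unique monomial of least weight. For $\epsilon\in\{\pm1\}^n$ and small $t>0$, put $w_\epsilon=(\epsilon_1t^{e_1},\dots,\epsilon_nt^{e_n})$. Up to a fixed sign, $\sign a_i(w_\epsilon)$ is a monomial in $\epsilon$. Its sum over all $\epsilon$ is therefore $0$ or $\pm2^n$. Hence $2^n$ divides
\[
\sum_\epsilon\nu_g(w_\epsilon)=\nu_g(w_{(1,\dots,1)})>0 .
\]
So $\nu_g\ge2^n$ at this point, and also in a neighborhood of it.
\end{proof}

\begin{remark}
The optimal bound in Theorems~\ref{thm-luroth} and~\ref{thm-main} is therefore exactly $2^n$ for every $n\ge3$. For $n=2$ we have only shown that it lies between $4$ and $8$.
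\end{remark}

\subsection{Parameters and computation}

Suppose that the right-hand sides of \eqref{eq-system} depend rationally on parameters $\boldsymbol\mu$, which range over a nonempty connected open semialgebraic set $S$. Normalize one coefficient of the IO-equation to $1$. The other coefficients form a rational map $\varphi(\boldsymbol\mu)$, and they generate the field of IO-identifiable functions.

\begin{corollary}\label{cor-param}
Assume that this field has transcendence degree $n\ge2$. There is a real rational substitution $\boldsymbol\mu=\psi(\mu_1^*,\dots,\mu_n^*)$, with general values in $S$, that preserves the set of IO-equations of the model up to a lower-dimensional set. A general one of these equations arises from at most $\max(2^n,8)$ real values of the new parameters.
\end{corollary}

\begin{proof}
For $\boldsymbol\mu$ outside a hypersurface, the specialized model is defined and its IO-equation has the coefficients $\varphi(\boldsymbol\mu)$. Apply Theorem~\ref{thm-luroth}, with the image of $\psi$ not contained in this hypersurface.
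\end{proof}

Although the proof of Theorem~\ref{thm-luroth} uses smooth approximation, the map $\psi$ can be found by a finite search.

\begin{algorithm}[H]
\caption{FewIndistinguishableStates}
\begin{algorithmic}[1]
\REQUIRE $\Sigma$ and $S$ as in Theorem~\ref{thm-main}, with real algebraic coefficients.
\ENSURE A system $\widetilde\Sigma$ satisfying (1) and (2) of Theorem~\ref{thm-main}.
\STATE Compute the IO-equation of $\Sigma$, its order $n$, and the map $\varphi$.
\STATE For $d=1,2,\dots$, decide by real quantifier elimination whether some $\psi$ of degree at most $d$ satisfies the bounds on $\nu_{\varphi\circ\psi}$ in Theorem~\ref{thm-luroth}.
\STATE For the first such $d$, choose $\psi$ with real algebraic coefficients and output \eqref{eq-reparam}.
\end{algorithmic}
\end{algorithm}

For fixed $d$, the condition in line 2 is a first-order formula in the coefficients of $\psi$, because the dimension of a member of a semialgebraic family is first-order definable. Theorem~\ref{thm-luroth} guarantees termination. We make no claim about the size of $d$.

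\end{document}
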